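# The Worst-Case Batch Complexity of Bandit Pure Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many batches a general fixed-confidence pure exploration problem on $K$ Gaussian arms can require. Consider the problems that a sequential algorithm solves with $O(T^\star\ln(1/\delta))$ samples whenever the instance complexity $T^\star$ lies in $(T_{\min},T_{\max})$. Allow a batched algorithm $\gamma T^\star\ln(1/\delta)$ samples. At moderate confidence, the worst-case number of batches is

$$\Theta\left(1+\frac{\ln(T_{\max}/T_{\min})}{\ln\left(1+\gamma\ln\gamma/K\right)}\right).$$

For constant $\gamma$ this is $K\ln(T_{\max}/T_{\min})$, which is $K$ times the logarithmic rate studied by Tuynman and Degenne. The lower bound comes from pointer chasing across scales. The upper bound is an exact batched simulation of an arbitrary sequential algorithm. We also show that, for problems defined on all of $\mathbb R^K$, no general algorithm with logarithmic batch complexity can remove the factor $K$ from the sample complexity of their algorithm PET.

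## 1 Introduction

When observations are slow to arrive, the duration of a bandit experiment depends on how often the experimenter waits for results. A batched algorithm chooses many pulls at once and sees their outcomes together. It saves time, but it may spend samples that a sequential algorithm would have avoided.

Tuynman and Degenne (2025) studied this trade-off for arbitrary queries about the means. Their algorithm PET uses a number of batches that is logarithmic in the instance complexity $T^\star$. It explores uniformly, which costs about $KT^\star$ samples. They ask whether a general algorithm can explore more economically, as elimination does for best arm identification. They also ask how many batches are needed to come close to the sample complexity of sequential algorithms.

We answer both questions in the worst case over problems. The factor $K$ has to be paid, either in samples or in batches, and we find the rate of exchange between the two.

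### 1.1 Fixed Confidence Pure Exploration

Arm $i\in[K]$ has distribution $\mathcal N(\mu_i,1)$. A problem consists of a set $\mathcal M\subseteq\mathbb R^K$ of instances and a correct answer $i^\star(\mu)$ for each of them. It is **unstructured** if $\mathcal M=\mathbb R^K$.

At the start of each batch, an algorithm fixes the number of pulls of every arm, using past observations and internal randomness. We write $\tau$ for its number of samples and $R$ for its number of batches. A sequential algorithm has batches of size one. An algorithm is **$\delta$-correct** if, on every instance, it returns a wrong answer with probability at most $\delta$. We always take $\delta\le1/10$.

The complexity of an instance is defined by

$$T^\star(\mu)^{-1}=\sup_{\omega\in\Sigma_K}\ \inf_{\lambda\in\mathcal M:\ i^\star(\lambda)\ne i^\star(\mu)}\ \sum_{i}\omega_i\frac{(\mu_i-\lambda_i)^2}{2},$$

where $\Sigma_K$ is the simplex. Garivier and Kaufmann (2016) show that every $\delta$-correct algorithm satisfies

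$$\mathbb E_\mu[\tau]\ge T^\star(\mu)\ln\frac1{2.4\delta}\ge\frac12T^\star(\mu)\ln\frac1\delta. \tag{1}$$

An instance is **in range** if $T^\star(\mu)\in(T_{\min},T_{\max})$. An algorithm is **$\gamma$-efficient** if it is $\delta$-correct and $\mathbb E_\mu[\tau]\le\gamma T^\star(\mu)\ln(1/\delta)$ on every instance in range.

The letters $c,C$ and the symbols $O,\Omega,\Theta$ stand for or hide positive universal constants.

### 1.2 Related Work

The closest work is that of Tuynman and Degenne (2025). Their lower bound for Top-$k$ and thresholding is at most $\frac16\ln(T^\star/T_{\min})$, and it extends an argument of Tao et al. (2019). PET uses $\log_2(T^\star/T_{\min})+O(1)$ batches and $O(T^\star\ln(1/\delta)+KT^\star\ln(KT^\star))$ samples.

Batched identification of the best arms is studied by Agarwal et al. (2017) and Jin et al. (2023, 2025), and a sparse product problem by Peng and Yang (2026). In those problems, a logarithmic or smaller number of batches gives a near-optimal sample complexity. Maiti et al. (2026) separate adaptive from non-adaptive sampling by a polynomial factor in linear bandits.

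Chen et al. (2017) construct problems on which even sequential algorithms need $\Omega(KT^\star)$ samples. That obstacle has nothing to do with batches. We exclude it by considering only problems that have an efficient sequential algorithm.

Pointer chasing is the classical source of round lower bounds (Papadimitriou and Sipser, 1982; Nisan and Wigderson, 1993). Canonne and Gur (2017) combine it with codes to obtain an adaptivity hierarchy for noiseless queries. In our setting a noisy sample leaks partial information, and the same arms must be reused at every scale.

Our lower bound borrows the following tools:

- linear tree codes (Schulman, 1996; Sukhavasi and Hassibi, 2016);
- wiretap codes (Ozarow and Wyner, 1984);
- a compression argument in the style of Gennaro and Trevisan (2000);
- a density argument inspired by depth-robust graphs (Erdős et al., 1975).

Our algorithm combines prefetching (Brockwell, 2006) with quantization that has an exactly Gaussian error (Wilson, 2000; Hegazy and Li, 2022). Anari et al. (2025) use a different form of speculation to sample in parallel.

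### 1.3 Contributions

Section 2 gives two lower bounds.

- Theorem 2.3 concerns an unstructured problem with convex answer sets. A sequential algorithm loses only a logarithmic factor over $T^\star$. Yet using $GT^\star$ samples with $G\le K$ requires $\Omega(\frac KG\ln\frac{T_{\max}}{T_{\min}})$ batches.
- Theorem 2.4 concerns a problem with finitely many instances and gives the rate announced in the abstract.

Section 3 shows that every sequential algorithm can be batched at that rate, with no change in the law of its output. The two bounds match up to universal constants, simultaneously in $K$, $\gamma$ and $T_{\max}/T_{\min}$ (Corollary 3.3).

## 2 Lower Bounds on the Batch Complexity

Our instances hide a flag on a long path through groups of arms. What is read at one step of the path tells where to look at the next. When the groups run out, the path returns to the first group and continues in the next digit of the means.

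### 2.1 A Family of Instances

Fix $K\ge640$, a parameter $\Gamma\ge320$, an integer $J\ge1$ and a scale $m_1>0$. Define:

- $w\ge2$, the largest integer for which $W=2^w$ and $b=40w$ satisfy $Wb\le\min\{\Gamma,K/2\}$;
- $d$, the largest power of two with $dWb\le K/2$, and $N=dJ$;
- $\rho=16\max\{1,2\Gamma/K\}$, $m_j=\rho^{j-1}m_1$ and $\varepsilon_j=m_j^{-1/2}$.

Then $Wb>\frac13\min\{\Gamma,K/2\}$, $dWb>K/4$ and $\sum_{l>j}\varepsilon_l\le\varepsilon_j/3$. If $\Gamma\le K/2$, we have $\rho=16$ and $d>K/(4\Gamma)$. Otherwise $d\le2$. In both cases,

$$\frac{\rho}{16}Wb\ge\frac\Gamma3,\qquad \frac d{\ln\rho}\ge\frac c{\ln(1+\Gamma/K)}. \tag{2}$$

Let $\mathbb F$ be the field with $W$ elements. A **message** is an element of $\mathbb F^4\times\{0,1\}$, and its last bit is its **flag**.

**Lemma 2.1.**

(a) There is a code $\mathcal C\subset\{\pm1\}^b$, partitioned into one class per message, such that distinct codewords differ in more than $w$ positions. Moreover, any $w$ coordinates of a uniform codeword of any class are independent uniform signs.

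(b) There are $g_1,g_2,\ldots\in\mathbb F^4$ such that the linear forms $a_t=\sum_{s<t}\langle g_{t-s},y_s\rangle$ in the variables $y_s\in\mathbb F^4$ have the following property. If a linear combination of $a_1,\dots,a_t$ has a nonzero coefficient on $a_t$, then for every $k<t$ it depends on at least $k/2$ of $y_{t-k},\dots,y_{t-1}$.

We form $dW$ disjoint **blocks** of $b$ arms, indexed by $(i,u)\in[d]\times\mathbb F$. The remaining arms are **auxiliary**. For $i\in[d]$ and $j\in[J]$, the **step** $t=(j-1)d+i$ has **level** $j(t)=j$. A **cell** is a pair $(t,u)\in[N]\times\mathbb F$, and it holds a codeword $\xi_{t,u}\in\mathcal C$. The mean vector of block $(i,u)$ is

$$\sum_{j=1}^J\varepsilon_j\,\xi_{(j-1)d+i,\,u}.$$

A table $x=(x_{t,u})$ with entries in $\mathbb F^4$ defines a **path** by $a_t=\sum_{s<t}\langle g_{t-s},y_s\rangle$ and $y_t=x_{t,a_t}$. We draw an instance from a prior $\pi$ as follows.

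1. Draw $x$ and $t^\star\in[N]$ uniformly and independently.
2. Give cell $(t,u)$ the message $(x_{t,u},\mathbb I\{t=t^\star,u=a_t\})$.
3. Draw each codeword independently and uniformly in the class of its message.
4. Set the auxiliary means using independent randomness and an **advice** of at most $3N$ bits. The advice may be any function of $x$.

**Proposition 2.2.** There is a universal constant $c_0\in(0,1)$ with the following property. Let $N\ge30$. Suppose that, under $\pi$, an algorithm stops and identifies $t^\star$ with probability at least $3/4$, and that

$$\mathbb P_\pi\left(\tau>c_0\Gamma d\,m_{j(t^\star)}\right)\le1/100.$$

Then $\mathbb P_\pi(R>N/30)\ge1/3$.

**Sketch of proof.** By Lemma 2.1(a), a lightly sampled cell reveals nothing about its message. We can therefore replace samples by queries to cells. The flag may be anywhere on the path, so the algorithm must find most cells of the path before it can afford to query their whole level. A compression argument shows that it rarely finds one by luck, even with the advice. By Lemma 2.1(b), without luck it finds only two cells per batch on average. Appendix A has the full proof.

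### 2.2 Two Lower Bounds

**Theorem 2.3.** Let $K\ge640$, $G\ge1$ and $T_{\max}\ge CT_{\min}>0$. There is an unstructured problem with finitely many answers, whose answer sets are convex and polyhedral, such that:

(a) for every $\delta$, some $\delta$-correct sequential algorithm satisfies, on every instance,

$$\mathbb E_\mu[\tau]\le C\left(K+T^\star(\mu)\ln\frac{K\ln(e+T^\star(\mu))}{\delta}\right);$$

(b) every $\frac1{10}$-correct algorithm with $\mathbb E_\mu[\tau]\le GT^\star(\mu)$ on all instances in range satisfies, on one of them,

$$\mathbb E_\mu[R]\ge c\,\frac{\ln(T_{\max}/T_{\min})}{\ln(1+G/K)}.$$

A general algorithm with $O(\ln(T_{\max}/T_{\min}))$ batches must therefore have $G=\Omega(K)$. This holds even on problems where sequential sampling loses only logarithmic factors. If $T^\star$ is known up to a constant factor, PET needs $O(1)$ batches, but an algorithm that uses $GT^\star$ samples needs $\Omega(K/G)$.

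**PET applies to this problem.** Its guarantees require Assumption 3.8 of Tuynman and Degenne, which in fact always holds. Let $u=\varepsilon\sqrt{T^\star(\mu)/2}\le1/5$, and consider the sup-norm ball of radius $\varepsilon$ around $\mu$. By the triangle inequality in the weighted Euclidean seminorms, its worst-case complexity is at most $T^\star(\mu)/(1-u)^2$. Each of its points has complexity at least $T^\star(\mu)/(1+u)^2$. The logarithm of the ratio is at most $5u$, as the assumption requires.

The next theorem removes the logarithmic loss from the sequential algorithm.

**Theorem 2.4.** There is a universal constant $C_0$ with the following property. Suppose that $K\ge640$, $\gamma\ge2$ and

$$\ln\frac1\delta\le\max\left\{\frac{cK}\gamma,\ \ln K\right\},\qquad T_{\min}\ge K,\qquad C\le\frac{T_{\max}}{T_{\min}}\le2^K. \tag{3}$$

There is a problem with finitely many instances, all in range, such that:

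(a) some sequential algorithm is $C_0$-efficient;

(b) every $\gamma$-efficient algorithm satisfies, on some instance,

$$\mathbb E_\mu[R]\ge c\,\frac{\ln(T_{\max}/T_{\min})}{\ln(1+\gamma\ln\gamma/K)}.$$

To see where $\gamma\ln\gamma$ comes from, note that each step must offer about $\gamma$ cells, or the algorithm could read them all. An address among $\gamma$ cells takes about $\ln\gamma$ arms to store. Each level thus has about $K/(\gamma\ln\gamma)$ steps.

**The condition on $\delta$.** Some such condition is needed. When $\ln(1/\delta)\ge K\ln(KT_{\max})$, PET is $O(1)$-efficient with logarithmically many batches.

## 3 A General Batching Algorithm

We now batch an arbitrary sequential algorithm $\mathcal A$. A simple method keeps a buffer of unused samples for each arm and starts a batch whenever a buffer is empty. With $\gamma$ times more samples, it needs about $K/\gamma$ batches each time the sample size of $\mathcal A$ doubles.

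We gain a further factor $\ln\gamma$ by anticipating which buffers will be emptied next. This seems impossible at first, since $\mathcal A$ may depend on its real-valued observations in an arbitrary way. The remedy is to make the observations discrete without changing their law.

### 3.1 Rounding Gaussian Samples

A **seed** consists of three independent elements: $S=\sqrt2\,\|U\|$ with $U\sim\mathcal N(0,I_3)$, a uniform $V\in[0,1]$, and $Z\sim\mathcal N(0,I_m)$. Let $[y]$ be the point of the lattice $S(\mathbb Z+V)$ nearest to $y$, and let $\bar Z$ be the average of the coordinates of $Z$.

**Lemma 3.1.** If $Y\sim\mathcal N(\sqrt m\,\theta,1/2)$ is independent of the seed, then the $m$ values $[Y]/\sqrt m+Z_s-\bar Z$ are i.i.d. $\mathcal N(\theta,1)$.

*Proof.* Given $(Y,S)$, the error $[Y]-Y$ is uniform on $[-S/2,S/2]$. Given $\|U\|$, the coordinate $U_1$ is uniform on $[-\|U\|,\|U\|]$, by Archimedes' theorem. So the error is independent of $Y$ and has the law of $U_1/\sqrt2$. Hence $[Y]/\sqrt m\sim\mathcal N(\theta,1/m)$. Finally, the mean and the residuals of a Gaussian sample are independent. ∎

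Given the seed, $2m$ real samples thus produce $m$ exact samples that are described by a single integer.

### 3.2 The Algorithm

The parameters are $\gamma\ge24$ and $n_0\ge K$. Set

$$M=\gamma/12,\qquad z=\frac{M\ln M}K,\qquad n_r=(2+z)^rn_0.$$

We draw the internal randomness of $\mathcal A$ in advance. Phase $0$ serves the first $n_1$ pulls of $\mathcal A$. Phase $r\ge1$ serves the pulls with index in $(n_r,n_{r+1}]$. Phase $r$ uses $m=\lceil Mn_r/K\rceil$, fresh buffers and a fresh sequence of seeds.

A phase opens with a batch of $2m$ pulls of every arm. Half of the samples of arm $i$ fill its buffer. The other half give a **hint** $\hat Y_i$, equal to $\sqrt m$ times their mean.

A **request** occurs when $\mathcal A$ wants to pull an arm whose buffer is empty. We serve the $k$-th request, for arm $i_k$, with $2m$ samples of that arm. Let $Y_k$ be $\sqrt m$ times their mean. We refill the buffer by Lemma 3.1, using the $k$-th seed. The new content is determined by the integer

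$$D_k=\frac{[Y_k]-[\hat Y_{i_k}]}{S_k}.$$

After the opening batch, the possible futures of the phase therefore form a known tree. Its nodes are the integer sequences $(D_1,\dots,D_{k-1})$ that lead $\mathcal A$ to a $k$-th request in the phase. Each node is labelled by the requested arm. We give an edge $D$ the weight $2^{-|D|}/6$, and a path the product of the weights of its edges.

**Algorithm 1 (phase $r$).**

1. Run the opening batch.
2. Run $\mathcal A$ on the buffers until it stops or the phase ends. At a request, let $v$ be the current node.
   - If no samples are reserved for $v$, run a **prefetch batch**. For every node reached from $v$ by a path of weight at least $1/M$, including $v$, pull its arm $2m$ times and reserve the samples for it.
   - Serve the request with the samples reserved for $v$.
3. If $\mathcal A$ has stopped, return its answer. Otherwise discard all unused samples and go to phase $r+1$.

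### 3.3 Batch and Sample Complexities

**Theorem 3.2.** For every sequential algorithm $\mathcal A$ and every $\mu\in\mathbb R^K$, the run simulated by Algorithm 1 has exactly the law of a run of $\mathcal A$ on $\mu$. If $\tau_{\mathcal A}$ is the length of that run, then

$$\tau\le\gamma\max\{\tau_{\mathcal A},n_0\}\quad\text{almost surely},\qquad \mathbb E_\mu[R]\le C\left(1+\frac{\ln(e+\mathbb E_\mu[\tau_{\mathcal A}]/n_0)}{\ln(1+\gamma\ln\gamma/K)}\right).$$

The proof is in Appendix B. Its main point is that the hints give each $D_k$ a bounded expected size, so a prefetch batch serves about $\ln M$ requests.

For a given problem, take the infimum over $\gamma$-efficient algorithms of $\sup_{\mu\text{ in range}}\mathbb E_\mu[R]$. Let $R^\star$ be the supremum of this quantity over all $K$-armed problems that have a $C_0$-efficient sequential algorithm.

**Corollary 3.3.** If $K\ge640$, $\gamma\ge24(C_0+1)$ and (3) holds, then

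$$R^\star=\Theta\left(1+\frac{\ln(T_{\max}/T_{\min})}{\ln(1+\gamma\ln\gamma/K)}\right).$$

*Proof.* For the upper bound, apply Theorem 3.2 with parameters $\gamma/(C_0+1)$ and $n_0=T_{\min}\ln(1/\delta)$. The lower bound is Theorem 2.4, together with the bound (4) below for the constant term. ∎

Apart from the constant term, this gives the following rates.

| Sample overhead $\gamma$ | Batches per doubling of $T^\star$ |
|---|---|
| constant | $K$ |
| $\sqrt K$ | $\sqrt K/\ln K$ |
| $K/\ln K$ | $1$ |
| $K$ | $1/\ln\ln K$ |
| at least $K^2$ | $1/\ln\gamma$ |

Unstructured problems attain the same rate when the overhead is polynomial. Fix $a\ge1$ and suppose that $K^{-a}\le\delta\le1/K$, $\gamma\ge K^{1/a}$, $T_{\min}\ge K$ and $\ln T_{\max}\le K$. The sequential algorithm of Theorem 2.3 is then $O(1)$-efficient. The lower bound of that theorem, with $G=\gamma\ln(1/\delta)$, matches Theorem 3.2 up to a constant that depends on $a$.

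## 4 Perspectives

At moderate confidence, the worst-case batch complexity is now known up to constants. The constants in our lower bounds are very poor, and the hard problems are built for the purpose. They rule out a general replacement for uniform exploration, but they do not rule out better algorithms for specific problems.

Two questions remain open. For unstructured problems and small $\gamma$, the lower bound involves $\gamma\ln(1/\delta)$ while the upper bound involves $\gamma\ln\gamma$, and we do not know which is right. Also, Lemma 3.1 uses Gaussian noise of known variance, and we have not determined which other families allow the gain of $\ln\gamma$.

## A Proofs of the lower bounds

### A.1 Preliminary results

The probability that $R=0$ does not depend on the instance. If two instances have different answers, it is at most $2\delta$ for a $\delta$-correct algorithm. Hence

$$\mathbb E_\mu[R]\ge4/5. \tag{4}$$

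**Proof of Lemma 2.1(a).** Identify signs with $\mathbb F_2$ and messages with vectors $s\in\mathbb F_2^{4w+1}$. Draw uniform binary matrices $A$ and $A'$ with $b$ columns, and with $4w+1$ and $20w$ rows respectively. The class of $s$ is $\{sA+vA':v\in\mathbb F_2^{20w}\}$.

At most $(40e)^w\le2^{7w}$ vectors of $\mathbb F_2^b$ have weight at most $w$. So the probability that a nonzero $(s,v)$ gives such a vector is at most $2^{24w+1+7w-40w}$. The probability that a nonempty set of at most $w$ columns of $A'$ sums to zero is at most $2^{7w-20w}$. Some pair of matrices avoids both events, and it has the two required properties. ∎

**Proof of Lemma 2.1(b).** Draw the $g_l$ independently and uniformly. In a combination $\sum_{i\ge0}\kappa_ia_{t-i}$ with $\kappa_0=1$, the coefficient of $y_{t-l}$ is $\sum_{i<l}\kappa_ig_{l-i}$. For fixed $\kappa$, these vectors are independent and uniform in $\mathbb F^4$.

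More than $k/2$ of the first $k$ vectors vanish with probability at most $2^kW^{-2k}$. These $k$ vectors depend only on $\kappa_1,\dots,\kappa_{k-1}$. A union bound gives a total failure probability of at most $\sum_{k\ge1}W^{k-1}2^kW^{-2k}\le1/4$. ∎

### A.2 From samples to queries

Set

$$\alpha=\frac{2^{-100}}{20e},\qquad\sqrt\eta=\frac\alpha{12000},\qquad c_0=\frac{\eta^{3/2}}3,\qquad B_j=\eta^{3/2}dWb\,m_j.$$

By (2), $c_0\Gamma dm_j\le\rho B_j/16$.

A **query algorithm** receives the advice and works in rounds. In each round it names a set of new cells and then sees their messages.

**Lemma A.1.** Every batched algorithm can be simulated by a randomized query algorithm, with one round per batch, as follows.

(a) For all messages and all advice, the simulated run has the law of a run on an instance generated by items 3 and 4 of the definition of $\pi$. Each batch is chosen before the answers of its round are seen.

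(b) Call a query to a cell of level $j$ **early** if at most $B_j$ samples have been taken by the end of the corresponding batch. With probability at least $0.99$ over its internal randomness, the query algorithm makes at most $\alpha NW$ early queries, whatever the messages and the advice.

*Proof.* Samples of auxiliary arms are generated directly from the advice and internal randomness. Every other arm has a mean $\sum_l\varepsilon_l\sigma_l$, with **digits** $\sigma_l=\pm1$.

*Sampling with few digits.* Let $p_\sigma$ be the joint density of $n$ samples of such an arm. For $0\le l\le J$, let $q_l$ be the pointwise minimum of $p_{\sigma'}$ over all $\sigma'$ whose first $l$ digits agree with $\sigma$. Set $q_{-1}=0$. Then $q_0\le\dots\le q_J=p_\sigma$, and $q_l$ depends only on the first $l$ digits.

The density is log-concave in the mean, so the minimum is attained at one of the two extreme means. With $\Phi$ the standard normal distribution function,

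$$\int q_l=2\Phi\Big(-\sqrt n\sum_{l'>l}\varepsilon_{l'}\Big),$$

which does not depend on $\sigma$. Draw a depth $\Lambda$ with $\mathbb P(\Lambda\le l)=\int q_l$. Then draw the samples from the density proportional to $q_\Lambda-q_{\Lambda-1}$. The result has law $p_\sigma$ and uses only the first $\Lambda$ digits. Moreover, $\mathbb P(\Lambda\ge l)\le\frac43\sqrt{n/m_l}$ for $l\ge1$.

*Segments.* Cut the sample stream of each arm into segments. For $j\le J$, segment $j$ consists of the indices in $(\eta m_{j-1},\eta m_j]$, with $m_0=0$. We generate it as above when it is first entered, using an independent depth $\Lambda_j$ drawn in advance. Later samples are generated using all the digits.

Call digit $l$ of an arm **exposed** if $\Lambda_j\ge l$ for some $j\le l$. This has probability at most $\sum_{j\le l}\frac43\sqrt{\eta m_j/m_l}\le2\sqrt\eta$. Call the digit **needed** once it is exposed or the arm has been allotted more than $\eta m_l$ pulls. All samples can be generated from needed digits alone.

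*Queries.* After a batch is chosen, query every new cell that now has more than $w$ needed digits. In cells not yet queried, draw newly needed digits as independent uniform signs. When a cell is queried, draw the rest of its codeword from its conditional law given the message and the signs already drawn. By Lemma 2.1(a), this gives the correct joint law, which proves (a).

Let $X_j$ be the number of exposed digits of level $j$. While at most $B_j$ samples have been allotted, at most $X_j+B_j/(\eta m_j)$ digits of level $j$ are needed. The number of early queries is therefore at most

$$\frac1w\sum_{j=1}^J\left(X_j+\sqrt\eta\,dWb\right).$$

This quantity depends only on the depths. Its expectation is at most $120\sqrt\eta\,NW=\alpha NW/100$. Markov's inequality gives (b). ∎

### A.3 Counting hits

Run the query algorithm on a table $x$ **with all flags equal to zero**. Order the queries by round, and by a fixed order of the cells within each round. The query $(t,a_t)$ is a **hit** at step $t$.

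At any point of the run, the **known space** is the space of linear forms in $(y_1,\dots,y_N)$ spanned by:

- the forms $a_s$ of all previous hits;
- the four coordinates of $y_s$, for all steps $s$ hit in previous rounds.

A hit at $t$ is **surprising** if $a_t$ is outside the known space just before that hit.

**Lemma A.2.** Let $H$ be the set of steps hit in the first $r\ge1$ rounds, and let $I\subseteq H$ be the set of surprising hits. Then $|H|\le2r+2|I|$.

*Proof.* Let $H_q$ be the set of steps hit in the first $q$ rounds. Let $f_q$ be the largest $t\in[N]$ such that

$$|H_q\cap[t-k,t)|\ge k/2\quad\text{for all }k<t.$$

Then $f_0=1$ and $f_q$ is nondecreasing in $q$.

Consider an unsurprising hit at $t$ in round $q$. Some combination of the forms $a_s$, with coefficient $1$ on $a_t$, depends only on $(y_s)_{s\in H_{q-1}}$. Let $t'\ge t$ be its largest index with a nonzero coefficient. Lemma 2.1(b) gives $t'\le f_{q-1}$. Hence every element of $H_q$ larger than $f_{q-1}$ is surprising.

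The definition of $f_q$, with $k=f_q-f_{q-1}$, now gives

$$f_q-f_{q-1}\le2\,|H_q\cap[f_{q-1},f_q)|\le2+2\,|I\cap(f_{q-1},f_q)|.$$

Summing over $q<r$ yields $f_{r-1}\le2r+2|I\cap[1,f_{r-1}]|$. All hits larger than $f_{r-1}$ are surprising, and the claim follows. ∎

**Lemma A.3.** Fix the internal randomness so that the bound in Lemma A.1(b) holds. For a uniform table $x$, the probability that at least $N/20$ hits are both early and surprising is at most $2^{1-N}$.

*Proof.* First fix a value of the advice, and give it to the algorithm regardless of $x$.

Draw a uniform background table $x'$ and an independent uniform $y\in(\mathbb F^4)^N$. Replace $x'_{t,a_t(y)}$ by $y_t$ for every $t$. The resulting table is uniform and its path is $y$. We fix $x'$ and count the $y$ for which exactly $k$ hits are early and surprising.

We claim that $y$ can be recovered from the following record:

1. the positions of these $k$ hits in the list of early queries;
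2. the set $P\subseteq[N]$ of the other surprising hits, with the values $(a_t)_{t\in P}$;
3. a tape of $4N-k-|P|$ elements of $\mathbb F$.

To recover $y$, replay the run while maintaining the value of every form in the known space. Consider a query $(t,u)$. If $a_t$ is in the known space, its value tells whether the query is a hit. Otherwise, item 1 decides this for an early query, and item 2 for any other query. At a hit we learn that $a_t=u$.

At the end of a round, go through the coordinates of $y_t$ for the steps just hit. Whenever a coordinate is outside the current space, read it from the tape and add it to the space. We can then answer all queries of the round, using $x'$ for those that are not hits. At the end of the run, treat all remaining coordinates in the same way.

Each surprising hit and each tape symbol raises the dimension by one, and the final dimension is $4N$. So the tape has the stated length, which proves the claim.

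The number of records is at most $\binom{\lfloor\alpha NW\rfloor}k2^NW^{4N-k}$. For $k\ge N/20$, the probability of exactly $k$ early surprising hits is therefore at most

$$2^N(e\alpha N/k)^k\le2^{N-100k}.$$

Summing over $k\ge N/20$ and over the $8^N$ values of the advice gives at most $2\cdot2^{4N-5N}$. ∎

### A.4 Proof of Proposition 2.2

Let $r=\lfloor N/30\rfloor$. Draw $x$ and the internal randomness. Call the run with all flags zero, cut after $r$ rounds, the **reference run**. Define $H$ and $I$ from it.

For each $t$, consider also the run with the flag at $(t,a_t)$, using the same table, advice and randomness. It agrees with the reference run up to and including the choice of the batch in which $t$ is hit. For a uniform $t$, it has the law of a run under $\pi$.

We split $I$ according to the total number $n$ of samples at the end of the batch in which the hit at $t$ occurs.

- **Case $n\le B_{j(t)}$.** The hit is early. By Lemmas A.1 and A.3, the expected number of such surprising hits is at most $N/20+N(0.01+2^{1-N})\le0.07N$.
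- **Case $B_{j(t)}<n\le\rho B_{j(t)}/16$.** This requires $\rho>16$, and hence $d\le2$. These intervals are disjoint for distinct levels. So there are at most two such hits per batch, and at most $2r$ in total.
- **Case $n>\rho B_{j(t)}/16$.** The run with the flag at step $t$ then has $\tau>c_0\Gamma dm_{j(t)}$. By hypothesis, the expected number of such $t$ is at most $0.01N$.

Lemma A.2 gives

$$\mathbb E|H|\le2r+2(0.08N+2r)\le0.36N.$$

For $t\notin H$, the run with the flag at step $t$ agrees with the reference run through $r$ batches and the subsequent decision to stop. At most one of these runs stops within $r$ batches and names the correct $t$. Hence

$$\mathbb P_\pi(R\le r\text{ and }t^\star\text{ is identified})\le\frac{\mathbb E|H|+1}N\le0.4.$$

It follows that $\mathbb P_\pi(R>r)\ge0.35$. ∎

### A.5 Decoding a block

For $v\in\mathbb R^b$, define successively

$$c_j(v)=\arg\max_{\xi\in\mathcal C}\Big\langle\xi,\ v-\sum_{l<j}\varepsilon_lc_l(v)\Big\rangle,$$

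with ties broken by a fixed order. Prescribing $c_1(v),\dots,c_j(v)$ amounts to imposing linear inequalities on $v$. We normalize each inequality so that its normal vector is a **contrast** $\theta=(\xi-\xi')/\|\xi-\xi'\|_1$ with $\xi\ne\xi'$ in $\mathcal C$.

There are at most $4^b$ contrasts. Each has $h>b/40$ nonzero entries, all equal to $\pm1/h$. Hence $\|\theta\|_2^2\le40/b$. If $\hat v$ is the empirical mean of a block after $n$ pulls of each of its arms, then

$$\mathbb P\left(\exists\theta:\ |\langle\theta,\hat v-v\rangle|\ge\varepsilon\right)\le2\cdot4^b\exp(-nb\varepsilon^2/80). \tag{5}$$

Suppose that $v=\sum_l\varepsilon_l\xi_l$ with $\xi_l\in\mathcal C$. For $\theta$ proportional to $\xi_j-\xi'$, we have $\langle\theta,\xi_j\rangle=1$ and $|\langle\theta,\xi_l\rangle|\le1$ for all $l$. By induction, $c_j(v)=\xi_j$, and every inequality of level $j$ holds with a slack in $[2\varepsilon_j/3,\,4\varepsilon_j/3]$.

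### A.6 Proof of Theorem 2.3

Take $\Gamma=40000\,G/c_0$ and $m_1=T_{\min}/d$. Let $J$ be the largest integer with $400\rho^{J-1}T_{\min}<T_{\max}$. For $C$ large enough, $J\ge\ln(T_{\max}/T_{\min})/(2\ln\rho)$.

**The problem.** Given $\mu\in\mathbb R^K$, first compute $c_1$ of the blocks $(i,0)$, for $i\in[d]$. Then, for the steps $t=(j-1)d+i$ in increasing order:

1. compute $a_t$ from $y_1,\dots,y_{t-1}$;
2. compute $c_1,\dots,c_j$ of block $(i,a_t)$;
3. take $y_t$ and a flag from the message of $c_j$, and stop if the flag is $1$.

The answer is the list of all codewords computed. Each answer set is a product, over blocks, of convex polyhedral sets.

For each block $B$ used by this procedure, let $\Delta_B$ be the smallest slack at $\mu$ among its inequalities. We claim that

$$2\sum_B\Delta_B^{-2}\le T^\star(\mu)\le80\sum_B\Delta_B^{-2}. \tag{6}$$

Let $\omega_B$ be the total weight that an allocation gives to $B$. Moving each coordinate in the support of the tightest contrast by slightly more than $\Delta_B$ changes the answer. In the limit this costs at most $\omega_B\Delta_B^2/2$, which gives the lower bound.

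Conversely, let the allocation be uniform within each block. Any alternative moves some block $B$ by a squared distance of at least $b\Delta_B^2/40$. This costs at least $\omega_B\Delta_B^2/80$. Taking $\omega_B\propto\Delta_B^{-2}$ gives the upper bound.

**Proof of (a).** Use phases $s=1,2,\dots$ with fresh samples. A phase is abandoned rather than allowed to exceed $2^s$ samples. Set

$$\beta_s=\ln\frac{8K4^b(s+1)s^2}\delta,\qquad \varepsilon(n)=\sqrt{\frac{80\beta_s}{nb}}.$$

Follow the procedure that defines the answer. To compute a codeword of a block, keep doubling the number $n$ of samples per arm in that block, starting from $n=1$ at its first use. Stop doubling when some codeword satisfies all its inequalities at $\hat v$ with slack at least $\varepsilon(n)$, and accept that codeword.

By (5), with probability at least $1-\delta/(4s^2)$, all contrasts in phase $s$ have error less than $\varepsilon(n)$. On this event every accepted codeword is correct, so the algorithm is $\delta$-correct. On the same event, block $B$ needs no more samples once $2\varepsilon(n)\le\Delta_B$. By (6), the procedure then needs at most $K+320\beta_sT^\star(\mu)$ samples.

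Since $b=O(\ln K)$, we have $\beta_s=O(\ln(Ks/\delta))$. The budget therefore suffices for all $s\ge s_0$, where $2^{s_0}$ is of the order of the bound in (a). Each such phase stops with probability at least $3/4$. The expected number of samples is $O(\sum_i2^{s_0+i}4^{-i})=O(2^{s_0})$.

**Proof of (b).** Use the prior $\pi$ with auxiliary means equal to zero. On its support, the procedure follows the path and stops at $t^\star$, so the answer identifies $t^\star$. With $j=j(t^\star)$, the slack bounds of Section A.5 and (6) give

$$T_{\min}=dm_1<T^\star(\mu)\le80\cdot\frac94\Big(dm_1+\sum_{l\le j}dm_l\Big)\le400\,dm_j<T_{\max}.$$

The first strict inequality comes from the $d$ blocks $(i,0)$.

By Markov's inequality, the algorithm satisfies the hypotheses of Proposition 2.2. If $N\ge30$, some instance in range thus has $\mathbb E_\mu[R]\ge N/90$. If $N<30$, the same bound follows from (4). We conclude with $N=dJ$ and (2). ∎

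### A.7 Proof of Theorem 2.4

Reading many noisy symbols without any error normally costs an extra logarithmic factor (Feige et al., 1994). We avoid it by storing checksums in the advice, in the spirit of interactive coding (Schulman, 1996).

Write $L=\ln(1/\delta)$ and $n_j=db\,m_j$, and choose $m_1$ so that $n_1=4LT_{\min}$. Then $m_1\ge1$. Also, $K<4dWb$ implies $\ln K\le db$. We assume for now that

$$L\le db,\qquad J\le K,\qquad n_J/n_1\le2^K. \tag{7}$$

We choose $\Gamma$ and $J$ at the end. The constants below do not depend on them.

**Auxiliary arms.** View the $d$ steps of each level as the leaves of a complete binary tree. A node of height $k$ is an interval $Q$ of $2^k$ steps. For each $Q$ of height $k\ge1$, draw an independent uniform function $h_Q:(\mathbb F^4)^Q\to\{\pm1\}^3$.

The advice consists of the checksums $h_Q(y_Q)$, where $y_Q=(y_t)_{t\in Q}$. It has at most $3N$ bits. Each internal position of the binary tree gets three auxiliary arms. Their digits of level $j$ are the checksum of the corresponding interval of level $j$.

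One more auxiliary arm has mean $\sqrt{L/(db)}\sum_j\varepsilon_j\zeta_j$, for independent uniform signs $\zeta_j$. All other auxiliary means are zero. The correct answer is $(t^\star,\zeta_{j(t^\star)})$.

A read **at precision $\ell$** is one that errs with probability at most $e^{-\ell}$. For $\ell\ge b$, Section A.5 shows that a cell of level $j$ can be read at precision $\ell$ with $O(\ell m_j)$ samples. The same holds for a checksum digit, since means with different digits of level $j$ are at least $4\varepsilon_j/3$ apart. Likewise, $\zeta_j$ can be read with error at most $\delta/2$ using $O(n_j)$ samples.

**Following the path.** The procedure $\mathrm{Follow}(Q)$ guesses $y_Q$, computing addresses from the current guesses. Let $\ell_k=b+2k+2$.

- If $Q$ is a single step, read its cell at precision $b$.
- If $Q$ has height $k\ge1$, run $\mathrm{Follow}$ on its two halves in order. Read the three checksum digits at precision $\ell_k$. If they differ from $h_Q$ applied to the guess, redo all steps of $Q$ in order at precision $\ell_k$.

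We run $\mathrm{Follow}$ on levels $1,2,\dots$ in turn. For now, probabilities include the choice of the functions $h_Q$.

Let $F_Q$ be the event that all earlier guesses are correct when $\mathrm{Follow}(Q)$ starts, and that it returns a wrong guess. We show by induction that

$$\mathbb P(F_Q)\le p_k:=2^{-k}e^{-b}.$$

This holds for $k=0$. For $k\ge1$, everything before the comparison depends on $h_Q$ only through $h_Q(y_Q)$. A wrong guess therefore has the true checksum with probability $1/8$. Adding the probability of a failed read at precision $\ell_k$ gives

$$\mathbb P(F_Q)\le\tfrac18\cdot2p_{k-1}+(3+2^k)e^{-\ell_k}\le p_k.$$

Suppose that all earlier levels were guessed correctly. The steps that precede $Q$ in its level form completed intervals of distinct heights, all at least $k$. So $Q$ is redone only if $F_{Q'}$ occurs for one of these intervals or for a half of $Q$, or if a checksum digit is misread. This has probability at most $2p_k+2p_{k-1}+3e^{-\ell_k}\le7p_k$.

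The expected cost of level $j$, restricted to the event that earlier levels are correct, is therefore

$$O(m_j)\Big(db+\sum_{k\ge1}d2^{-k}\left(\ell_k+7p_k2^k\ell_k\right)\Big)=O(n_j).$$

The probability that some level is guessed wrongly is at most $Je^{-b}/d\le4Wbe^{-b}<10^{-30}$.

**The problem.** Let $q(\mu)$ be the probability, on $\mu$, that $\mathrm{Follow}$ fails to recover levels $1,\dots,j(t^\star)$ correctly within $C_1n_{j(t^\star)}$ samples. For a large universal $C_1$, Markov's inequality shows that the average of $q$ over $\pi$ and the functions $h_Q$ is at most $1/2000$.

Fix functions $h_Q$ with $\mathbb E_\pi[q]\le1/2000$, and set

$$\mathcal M=\{\mu\in\operatorname{supp}\pi:\ q(\mu)\le1/10\}.$$

Then $\pi(\mathcal M)\ge1-1/200$.

Flipping $\zeta_{j(t^\star)}$ keeps an instance in $\mathcal M$ and changes its answer. It moves a single mean by $2\sqrt{L/n_{j(t^\star)}}$. Hence

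$$T^\star(\mu)\ge\frac{n_{j(t^\star)}}{2L}. \tag{8}$$

**Proof of (a).** Use phases $s=1,2,\dots$ with fresh samples. A phase is abandoned when its next read would exceed a budget of $2^sn_1$ samples. For each level in turn, run $\mathrm{Follow}$ and then test the $d$ cells to which the guesses point.

To test a cell, read it at precisions $b,2b,4b,\dots$. Reject it as soon as its flag reads $0$. Accept it when its flag reads $1$ at a precision of at least $\ell^\star_s=\ln(4Ns^2/\delta)$. If a cell of step $t$ is accepted, read $\zeta_{j(t)}$ with error at most $\delta/2$, return it together with $t$, and stop.

The only flagged cell is $(t^\star,a_{t^\star})$, and a phase tests at most $N$ cells. So the error probability is at most $\sum_s\delta/(4s^2)+\delta/2\le\delta$.

Testing an unflagged cell of level $l$ costs $O(bm_l)$ samples in expectation. Let $j=j(t^\star)$. The flagged cell is accepted with probability at least $0.99$, at a cost of $O((b+\ell_s^\star)m_j)$. Using $q(\mu)\le1/10$ and Markov's inequality, phase $s$ stops with probability at least $3/4$ whenever its budget exceeds $C(n_j+\ell_s^\star m_j)$.

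Let $s_0=\lceil\log_2(n_j/n_1)\rceil\le K$ and $s=s_0+i$. By (7) and $\ln K\le db$, we have $\ell^\star_s=O((1+i)db)$. The budget is at least $2^in_j$, so it suffices for all $i$ above a universal constant. Summing over phases gives

$$\mathbb E_\mu[\tau]\le C_2n_{j(t^\star)}$$

for a universal $C_2\ge1$. By (8), the algorithm is $C_0$-efficient with $C_0=2C_2$. By (1),

$$T^\star(\mu)\le\frac{2C_2n_{j(t^\star)}}L. \tag{9}$$

**Choice of parameters.** Let $C_3=24000\,C_2/c_0$, and define $\Gamma\ge320$ by $\Gamma/\ln\Gamma=C_3\gamma$. Then $\Gamma=O(\gamma\ln\gamma)$.

The inequality $Wb\le\Gamma$ implies $b\le60\ln\Gamma$. It also implies $W\le\Gamma/\ln\Gamma$, as one sees by treating $W\le\sqrt\Gamma$ and $W>\sqrt\Gamma$ separately. Hence $db\ge\max\{K/(4C_3\gamma),\ln K\}$, and (3) gives $L\le db$.

Let $J$ be the largest integer with $8C_2\rho^{J-1}T_{\min}<T_{\max}$. By (3), the other conditions of (7) hold, and $J\ge\ln(T_{\max}/T_{\min})/(2\ln\rho)$. By (8) and (9), every instance of $\mathcal M$ is in range.

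**Proof of (b).** On $\mathcal M$, a $\gamma$-efficient algorithm satisfies

$$\mathbb E_\mu[\tau]\le2C_2\gamma\,db\,m_{j(t^\star)}\le\frac{c_0\Gamma d\,m_{j(t^\star)}}{200}.$$

Since $\pi(\mathcal M)\ge1-1/200$, both hypotheses of Proposition 2.2 hold. If $N\ge30$, some $\mu\in\mathcal M$ therefore has $\mathbb P_\mu(R>N/30)\ge1/4$, and so $\mathbb E_\mu[R]\ge N/120$. If $N<30$, this bound follows from (4). We conclude with $N=dJ$ and (2). ∎

## B Proofs related to the algorithm

We prove Theorem 3.2.

**Exactness.** Fix a phase. We may imagine that independent sampling noise is drawn in advance for every node of the tree. Whether a node is reached depends on the noise of its strict ancestors, but not on its own.

Hence, given the past phases, the initial buffers, the hints, all seeds and $Y_1,\dots,Y_{k-1}$, we have $Y_k\sim\mathcal N(\sqrt m\,\mu_{i_k},1/2)$. The samples passed to $\mathcal A$ at request $k$ are a function of $Y_k$ and the $k$-th seed only. By Lemma 3.1, they are fresh i.i.d. samples of arm $i_k$. The simulated run thus has the correct law, and within the phase it is independent of the hint errors.

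**Sample complexity.** The opening batch of phase $r$ costs $2Km\le4Mn_r$ samples. Phase $r\ge1$ is entered only if $\tau_{\mathcal A}>n_r$. Since $n_{r+1}\ge2n_r$, the opening batches cost at most $8M\max\{\tau_{\mathcal A},n_0\}$ in total.

The weights of the edges leaving a node sum to at most $\sum_{D\in\mathbb Z}2^{-|D|}/6=1/2$. The paths starting at a node, including the empty path, therefore have total weight at most $2$. So a prefetch batch covers at most $2M$ nodes and costs at most $4Mm$ samples.

Each prefetch batch is triggered by a different request. Each request follows the consumption by $\mathcal A$ of a different buffer of $m$ samples. Prefetch batches thus cost at most $4M\tau_{\mathcal A}$ in total. Altogether, $\tau\le12M\max\{\tau_{\mathcal A},n_0\}$.

**Batch complexity.** Condition on entering phase $r$. The phase has at most $n_{r+1}/m\le(2+z)K/M$ requests.

Rounding moves a point by at most $S_k/2$, so

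$$|D_k|\le1+\frac{|Y_k-\hat Y_{i_k}|}{S_k}.$$

The occurrence of request $k$ and the arm $i_k$ are independent of the hint errors and of the $k$-th seed. Given that request $k$ occurs, $Y_k-\hat Y_{i_k}$ is therefore $\mathcal N(0,3/2)$ and independent of $S_k$. Since $\mathbb E[1/S_k]=1/\sqrt\pi$, the conditional expectation of $|D_k|$ is at most $2$.

Let $\ell_k=\ln6+|D_k|\ln2$, which is minus the logarithm of the weight of the $k$-th edge. Its conditional expectation is at most $\ln24$.

Every prefetch batch of the phase, except the last, serves requests until the path from its starting node has weight below $1/M$. The $\ell_k$ of those requests sum to more than $\ln M$. The expected number of batches in the phase is thus at most

$$2+\frac{(2+z)K}{M}\cdot\frac{\ln24}{\ln M}=2+\frac{2+z}{z}\ln24\le7\left(1+\frac1z\right).$$

There are at most $1+\ln(1+\tau_{\mathcal A}/n_0)/\ln(2+z)$ phases. By Jensen's inequality,

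$$\mathbb E_\mu[R]\le7\left(1+\frac1z\right)\left(1+\frac{\ln(1+\mathbb E_\mu[\tau_{\mathcal A}]/n_0)}{\ln(2+z)}\right).$$

Finally, we have

$$\frac1z\le\frac1{\ln(1+z)},\qquad\frac{1+1/z}{\ln(2+z)}\le\frac3{\ln(1+z)},\qquad z\ge c\,\frac{\gamma\ln\gamma}K.$$

These three inequalities give the stated bound. ∎
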